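# Scheduling LLM Inference with Heavy-Tailed Outputs: Order-Optimal Worst-Case Memory Headroom

Claude

*Autonomous unpublished manuscript*

## Abstract

A Large Language Model (LLM) server needs a memory $M^*$ to carry its load in the fluid limit. When output lengths are unknown, it needs some headroom above $M^*$. The Nested WAIT algorithm of Ao et al. attains throughput gap $O(1/T)$ and latency $O(1)$, but its memory grows with the horizon $T$ and at least quadratically with the longest output. We obtain the same rates under a hard memory limit $C$, even when one prompt can fill the GPU. We assume Poisson arrivals, bounded inputs, output tails $O(x^{-\alpha})$ with $\alpha>2$, and a context limit $\theta C$ with $0<\theta\le1$. The scheduler may evict prompts, which then restart from scratch. For fixed workload parameters and a fixed compute load below one, the optimal worst-case headroom is $\Theta(C^\gamma)$, where
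$$\gamma=\max\{1/2,\ 1-(\lfloor1/\theta\rfloor+1)(\alpha-2)\}.$$
The lower bound covers every policy that does not know output lengths. The constants in our gap and latency bounds are polynomial in $C$.

## 1 Introduction

A prompt's Key-Value (KV) cache gains one unit with each generated token, and the scheduler learns its final size only when generation ends. Ao et al. [2025] computed the memory $M^*$ that a fluid version of this system needs. Their Theorem 5.1 shows that Nested WAIT approaches the fluid throughput at rate $O(1/T)$ without knowing output lengths.

That guarantee has two costs. It needs a buffer of order $\log(T/\delta)$ to exclude overflow with probability $1-\delta$. It also budgets at least one prompt for every decode stage, so a memory $C$ accommodates only outputs of length $O(\sqrt C)$. Yet output lengths are heavy-tailed [Zheng et al., 2026], and the context limit can be comparable to $C$. We determine how much headroom $C-M^*$ is needed in this setting.

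**Contributions:** For bounded inputs and output tails $O(x^{-\alpha})$ with $2<\alpha<3$, we prove the following.

- **Feedback WAIT:** Suppose that $r\ge1$ prompts of maximal size fit in memory. At a fixed compute load, headroom $O(\sqrt C+C^{1-(r+1)(\alpha-2)})$ gives throughput gap $O(1/T)$ and latency $O(1)$. The headroom is independent of the horizon and of the number of prompt types. Memory is never exceeded.
- **Matching lower bounds:** In the worst case both terms are necessary, even with pausing, eviction and randomization. When one prompt can fill the GPU, the optimal exponent is $\max\{1/2,\,5-2\alpha\}$, with a transition at $\alpha=9/4$.
- **Necessity of eviction:** With context limit $\theta C$, a policy that never evicts needs headroom $(\theta-o(1))C$ in the worst case.

The improvement concerns memory. Our gap and latency bounds have the same order in $T$ as those of Nested WAIT, with large constants that we have not optimized. Appendix A discusses earlier work.

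## 2 Model

We use the single-GPU model of Ao et al. [2025], with integer memory capacity $C$. Prompts arrive as a Poisson process of rate $\lambda$. Their types are i.i.d. and independent of the arrival times. A type consists of:

- an input length $l\ge1$, seen on arrival;
- an output length $l'\ge1$, revealed only on completion.

A prompt passes through stages $k=0,\dots,l'$, one for each iteration in which it is processed. At stage $k$ its **size** is $l+k$. Its **peak** is $S=l+l'$, and its **work** is $w=\sum_{k=0}^{l'}(l+k)$.

**Batching dynamics:** An iteration whose batch has total size $X$ takes time
$$d_0+d_1X,\qquad d_0>0,\ d_1\ge0. \tag{1}$$
An admitted prompt stays **resident** until it finishes or is evicted. A resident prompt outside the batch is **paused** and keeps its last size. In every iteration, the batch and the paused prompts must together fit in $C$.

Between iterations the scheduler may evict any resident prompt. That prompt loses all its progress and later restarts at stage 0 with the same lengths. The full version of Ao et al. also uses restarts, but fixes a last-in-first-out eviction order.

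**Policies:** A policy may use the type distribution, past arrivals and their input lengths, past completions, and independent randomness. The system starts empty.

**Workloads:** For $\alpha>2$ and an integer $\sigma\ge2$, let $\mathcal D(\alpha,\sigma,L)$ be the set of type distributions with
$$l\le\sigma,\qquad \mathbb P(l'\ge x)\le(\sigma/x)^\alpha\ \ \text{for all }x>0,\qquad S\le L. \tag{2}$$
Here $L\le C$ is the context limit. The lengths $l$ and $l'$ may be dependent. Every finite list of types satisfies (2) for suitable $\sigma$ and $L$.

## 3 Fluid Benchmark and Memory Headroom

The compute load and the fluid memory of Ao et al. are
$$\rho=d_1\lambda\,\mathbb Ew,\qquad M^*=\frac{d_0\lambda\,\mathbb Ew}{1-\rho}. \tag{3}$$
We assume $\rho<1$. The fluid throughput is $\mathbf{Throughput}^*=\lambda\,\mathbb E[l'+1]$. We credit a policy with $l'+1$ tokens only when a prompt completes. Thus
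$$\mathrm{Gap}(T):=\mathbf{Throughput}^*-\mathbb E[\mathbf{Throughput}^{(T)}]=\frac1T\,\mathbb E\sum_{i\text{ unfinished at }T}(l'_i+1). \tag{4}$$
Speeding up arrivals and service by a common factor $\zeta$ is a change of time unit. It preserves $\rho$ and $M^*$ and replaces $T$ by $\zeta T$, so we take $\zeta=1$.

**Optimal headroom:** Fix $\alpha$, $\sigma$, $\rho$ and $\theta\in(0,1]$. Call $h$ sufficient if some policy achieves $\mathrm{Gap}(T)\to0$ for each distribution in $\mathcal D(\alpha,\sigma,\theta C)$ and each $(\lambda,d_0,d_1)$ with load $\rho$ and $M^*\le C-h$. Let $h^*(C)$ be the infimum of the sufficient $h$.

## 4 Feedback WAIT for Unknown Output Lengths

Fix $\alpha\in(2,3)$, put $\beta=\alpha-2$, and let $r\ge1$ be an integer with $S\le C/r$.

**Key idea:** Under a constant admission rate, the memory in use can have variance of order $C^{2-\beta}$. Its one-step changes, however, have variance $O(C)$. We therefore measure the memory held by old prompts and fill the remainder with new ones, most of which leave quickly. A guard protects the $r$ largest prompts and evicts others that threaten them. Evictions are rare enough that a second pass can serve the evicted prompts at a constant-factor loss.

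**Parameter selection:** Let $\bar w=\bar w(\alpha,\sigma)$ be an upper bound on $\mathbb Ew$ over the class (2). Choose an integer $\kappa=\kappa(\alpha,\sigma)\ge1$ such that $\mathbb E[S^2;\,l'\ge\kappa]\le1/8$ throughout the class. Both exist because $\alpha>2$. Set
$$\mu=\mathbb E\!\!\sum_{k=0}^{\min(l',\kappa-1)}\!\!(l+k),\qquad \varepsilon=\frac{\beta(1-\beta)}{2\bar w(r+4)},\qquad y_{\min}=C^{1-\beta},\qquad N=\Big\lceil\frac{C^{5/2}}{1-\rho}\Big\rceil. \tag{5}$$
Then $1\le\mu\le\bar w$ and $\mathbb Ew\le\mu+1/8$.

**Algorithm 1** Feedback WAIT

```
while true do
    Wait until N new prompts are queued; the oldest N form a block
    // First pass
    for t = 1, 2, ... until the block is fully admitted and no prompt is resident do
        Assign each resident prompt the size of its next stage
        Leaders = the r largest residents (all residents, if there are fewer)
        y_t = C − total size of the leaders
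        (G1) Evict every non-leader of size > ε(y_t − y_min)
        (G2) If the remaining non-leaders have total size > y_t, evict them all
        H_t = total size of the residents at stages ≥ κ
        A_t = (C − H_t)/μ
        Admit at most ⌊A_t⌋ new prompts of the block, in arrival order,
            continuing as long as at least σ units are free
        Process all residents
    // Second pass
    for j = 0, 1, ... while some prompt of the block is unfinished do
        b_j = min{2^j σ, ⌊C/r⌋}
        Split the unfinished prompts into groups of ⌊C/b_j⌋ (the last may be smaller)
        Run the groups in turn, evicting any prompt left unfinished at size b_j
```

**Theorem 4.1 (Feedback WAIT Guarantee).** *Let $\alpha\in(2,3)$, and let $\sigma\ge2$ and $r\ge1$ be integers. There is a constant $K=K(\alpha,\sigma,r)$ with the following property. Suppose the type distribution lies in $\mathcal D(\alpha,\sigma,C/r)$ and*
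$$C-M^*\ \ge\ K\left(\sqrt C+\frac{C^{1-(r+1)(\alpha-2)}}{1-\rho}\right). \tag{6}$$
*Then Feedback WAIT never exceeds memory $C$. For every $T>0$ and every $i$, the $i$-th arriving prompt's latency and the gap satisfy*
$$\mathrm{Gap}(T)\le\frac{KC^4}{(1-\rho)^2\,T},\qquad \mathbb E[\mathrm{Latency}_i]\le\frac{KC^3}{(1-\rho)^2\lambda}. \tag{7}$$

For a fixed type distribution and fixed $\rho$, which is the setting of Nested WAIT, memory $M^*+O(\sqrt{M^*})$ therefore suffices for all horizons as $M^*\to\infty$. The theorem also allows outputs of length comparable to $C$. The proof, in Appendix B, combines a contraction estimate for the feedback loop with a count of the configurations that trigger the guard.

## 5 Lower Bounds on Memory Headroom

Fix $\theta\in(0,1]$, and put $L=\lfloor\theta C\rfloor$ and $r=\lfloor1/\theta\rfloor$. We use two distributions with $l=1$:

- **Two-point:** $\mathbb P(l'=1)=1/3$ and $\mathbb P(l'=2)=2/3$.
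- **Truncated Pareto:** $\mathbb P(l'\ge k)=k^{-\alpha}$ for $1\le k\le L-1$, and $l'\le L-1$.

Both lie in $\mathcal D(\alpha,\sigma,\theta C)$ once $L\ge3$.

**Theorem 5.1 (Necessary Headroom).** *Let $\alpha\in(2,3)$. There are constants $c,K',C_0>0$, depending only on $\alpha$ and $\theta$, such that the following holds for $C\ge C_0$ and all $(\lambda,d_0,d_1)$ with $\rho<1$. Suppose a policy has $\liminf_{T\to\infty}\mathrm{Gap}(T)=0$.*

*(a) For the two-point distribution, $C-M^*\ge c\sqrt C$.*

*(b) For the truncated Pareto distribution, $C-M^*\ge c\,C^{1-(r+1)(\alpha-2)}$.*

*(c) For the truncated Pareto distribution, if the policy never evicts, then $C-M^*\ge\theta C-K'C^{2-\alpha/2}$.*

Part (b) reflects the fact that $r+1$ maximal prompts cannot grow side by side. A policy could stop one of them early. It cannot tell that prompt from the many shorter ones of the same age, however, and must pay for stopping those too. The proof is in Appendix C.

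**Corollary 5.2 (Optimal Headroom).** *For fixed $\alpha>2$, $\sigma\ge2$, $\theta\in(0,1]$ and $\rho\in[0,1)$, as $C\to\infty$,*
$$h^*(C)=\Theta(C^\gamma),\qquad \gamma=\max\big\{\tfrac12,\ 1-(\lfloor1/\theta\rfloor+1)(\alpha-2)\big\}.$$

*Proof.* For $\alpha<3$, combine Theorem 4.1 with Theorem 5.1(a,b), using $\theta C\le C/r$. For $\alpha\ge3$, the class is contained in the class with index $5/2$, for which $\gamma=1/2$. It also contains the two-point distribution. ∎

## 6 Conclusion

With bounded inputs and output tail index above two, the fluid throughput can be reached with sublinear headroom, even if one prompt can occupy the whole GPU. The worst-case order of that headroom is determined by the tail index and by the number of maximal prompts that fit in memory.

**Future directions:** We have not determined the best latency at optimal headroom, or the sharp dependence on $\rho$ as $\rho\to1$. Heavy-tailed inputs and the range $\alpha\le2$ also remain open. Our results are asymptotic, and we report no experiments.

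## References

R. Ao, G. Luo, D. Simchi-Levi, and X. Wang. Optimizing LLM inference: Fluid-based online scheduling under memory constraints. Preprint, 2025. Full version: arXiv:2504.11320. Theorem numbers refer to the short version.

R. Ao, J. Dong, G. Luo, and D. Simchi-Levi. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555, 2026.

J. Bao. Time asymmetry, clairvoyance, and the fundamental limits of optimal LLM scheduling. arXiv:2612.35423, 2026.

G. Bennett. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, 57:33–45, 1962.

Z. Dong and J. Cao. Flow-controlled scheduling for LLM inference with provable stability guarantees. arXiv:2604.11001, 2026.

Y. Feng, Z. Yang, and Y. Zhang. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026a.

Y. Feng, S. Liu, Z. Yang, and Y. Zhang. General non-clairvoyant KV-cache scheduling via regime-aware routing. arXiv:2607.09248, 2026b.

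P. Jelenković and P. Momčilović. Asymptotic loss probability in a finite buffer fluid queue with heterogeneous heavy-tailed on–off processes. *Annals of Applied Probability*, 13(2):576–603, 2003.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

J. Ni and V. Tripathi. Queuing for inference: Dynamic memory footprints and costly preemption. arXiv:2610.33923, 2026.

C. Nie, N. Si, and Z. Zhou. A queueing-theoretic framework for stability analysis of LLM inference with KV cache memory constraints. arXiv:2605.04595, 2026.

H. Zheng et al. Scheduling LLM inference with uncertainty-aware output length predictions. arXiv:2604.00499, 2026.

B. Zwart, S. Borst, and M. Mandjes. Exact asymptotics for fluid queues fed by multiple heavy-tailed on–off flows. *Annals of Applied Probability*, 14(2):903–957, 2004.

## A Extended Introduction and Related Work

### A.1 Guarantees under a Memory Constraint

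The closest result is the Nested WAIT theorem of Ao et al. [2025]. Other related guarantees are:

- Dong and Cao [2026] limit the admission rate. For unknown lengths bounded by a universal constant, and a multiplicative slack in the load, they bound the expected number of overflows.
- Nie et al. [2026] derive stability conditions in a model where caches can be swapped to the CPU at no cost.
- Bao [2026] attains asymptotically optimal throughput with known output lengths and a fixed bound on prompt size.
- Feng et al. [2026a,b] obtain constant competitive ratios with unknown lengths. A constant-factor guarantee does not yield sublinear headroom.
- Ni and Tripathi [2026] study growing caches and costly preemption when one prompt is served at a time.

We know of no earlier sublinear headroom guarantee for unknown outputs that can occupy a constant fraction of memory, and of no earlier lower bound like Theorem 5.1(b).

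### A.2 Ideas Taken from Earlier Work

Waiting for a threshold and reducing the analysis to a Lindley recursion come from WAIT. The second pass is the classical doubling method, used for KV-cache scheduling by Feng et al. [2026a]. Lemma B.3 is a small-gain argument of the kind standard in control theory.

Ao et al. [2026] study unstable modes of the admission recursion. The proof of Theorem 5.1(a) shows that such a mode forces a loss on every policy.

The principle that overflow comes from a minimal number of simultaneous long sessions is known for uncontrolled fluid queues [Jelenković and Momčilović, 2003; Zwart et al., 2004]. Here the scheduler watches the sessions and can interrupt them, so the lower bound needs a further argument.

## B Proof of Theorem 4.1

In this appendix and in the proofs of its lemmas, constants in $\lesssim$ and $O(\cdot)$ depend only on $\alpha,\sigma,r$. Condition (6) forces $C\ge K^2$, so we may assume that $C$ is large. Put $q=C^{-\beta}$.

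From (2) we have $\mathbb P(S\ge x)\le(2\sigma/x)^\alpha$. Together with $S\le C$, this gives
$$\mathbb ES^2\lesssim1,\qquad \mathbb ES^3\lesssim Cq,\qquad \mathbb Ew^2\le C^2\,\mathbb Ew. \tag{8}$$
Since $w=(l'+1)(l+l'/2)$, we also have $w\le S^2\le2\sigma w$.

The leaders have total size at most $r\cdot C/r=C$. After (G2), the other residents fit in the remaining $y_t$ units. A new prompt enters only when $\sigma$ units are free. In the second pass, a group occupies at most $\lfloor C/b_j\rfloor b_j\le C$ units. Hence memory is never exceeded.

### B.1 One Block

For the first pass of a block, define:

- $a_t$, the number of admissions in iteration $t$, and $X_t$, the total size of its batch;
- $n^*$, the iteration in which the last prompt is admitted;
- $Q$, the total work of the $N$ prompts;
- $W$, the sum of $S^2$ over the evicted prompts.

The first pass ends by iteration $n^*+C$.

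We generate the types from an i.i.d. array indexed by **slots** $(s,i)$, with $s\in\mathbb Z$ and $i\ge1$. The $i$-th prompt admitted in iteration $s$ receives the type of slot $(s,i)$. Only slots with $i\le C$ can be used. Whether a slot is used depends only on the lexicographically earlier slots, so the admitted types are i.i.d., as required.

Let $n=1+\lceil4\bar w^2N/C\rceil$, so that $C\le n\lesssim N/C$. Let $\Omega=\{Q\le2N\,\mathbb Ew\}$.

**Lemma B.1.** *We have $n^*\le1+2\mu Q/C$. In particular, $n^*\le n$ on $\Omega$. Moreover, $\mathbb E[Q;\Omega^c]\le2C^2$.*

**Lemma B.2.** *$\mathbb EW\lesssim Nq^{r+1}+C^2$.*

**Lemma B.3.** *$C\,\mathbb En^*\le N\,\mathbb Ew+O(N/\sqrt C+\mathbb EW+C^2)$.*

**Lemma B.4.** *The second pass takes $O(W/C+C)$ iterations, whose batches have total size $O(W)$.*

The proofs are in Appendices D.1–D.4.

Let $\tau$ be the time needed to serve a block. The lemmas and (1) give
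$$\mathbb E\tau\le d_0\Big(\frac{N\,\mathbb Ew}{C}+O\Big(\frac N{C^{3/2}}+\frac{Nq^{r+1}}C+C\Big)\Big)+d_1\Big(N\,\mathbb Ew+O(Nq^{r+1}+C^2)\Big).$$
By (3) and (5), we have $\lambda d_0\le(1-\rho)C$, $\lambda d_1\le1$, and $C^2/N\le(1-\rho)/\sqrt C$. Also,
$$\lambda\,\mathbb Ew\,(d_0/C+d_1)=1-(1-\rho)(C-M^*)/C.$$
Therefore
$$\frac{\lambda\,\mathbb E\tau}N\le1-(1-\rho)\frac{C-M^*}C+O\Big(\frac{1-\rho}{\sqrt C}+q^{r+1}\Big).$$
For large $K$, condition (6) yields
$$\lambda\,\mathbb E\tau\le(1-\eta)N,\qquad \eta:=(1-\rho)/\sqrt C. \tag{9}$$
Lemmas B.1 and B.4, with $W\le2\sigma Q$, also give $\lambda\tau\lesssim Q+C^2$ on every sample path. By (8), $\mathbb E(\lambda\tau)^2\lesssim N^2$.

### B.2 The Queue of Blocks

A block is released at the arrival of its last prompt. Blocks form a first-come-first-served queue. Their service times are i.i.d. and independent of the arrivals. The time $Y$ between releases is a sum of $N$ exponentials of rate $\lambda$.

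Let $\Psi$ be the supremum of a random walk started at 0 with steps distributed as $\tau-Y$. Kingman's inequality states that a walk with i.i.d. steps of mean $-d<0$ and variance $v$ has expected supremum at most $v/(2d)$. By (9),
$$\lambda\,\mathbb E[\tau+\Psi]\lesssim N/\eta\lesssim C^3/(1-\rho)^2. \tag{10}$$

**Latency.** A prompt waits at most $N/\lambda$ in expectation for its block to fill. By Lindley's recursion, the block then waits at most $\mathbb E\Psi$ in expectation before its service begins. The latency bound follows from (10).

**Throughput.** Number the blocks released by time $T$ backwards, starting from the most recent. Let their service times be $\tau_1,\tau_2,\dots$, extended by independent copies. Extend the Poisson process to negative times. Let $B_k$ be the distance from $T$ back to the $kN$-th most recent arrival, with $B_0=0$.

The increments of $B$ are i.i.d. copies of $Y$, and block $k$ was released no later than $T-B_{k-1}$. If block $j$ is unfinished at $T$, consider the block $k\ge j$ that began its busy period. Then $\tau_j+\dots+\tau_k>B_{k-1}$, and hence
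$$\tau_j+\sup_{k\ge j}\sum_{i=j}^{k-1}\big(\tau_{i+1}-(B_i-B_{i-1})\big)>B_{j-1}.$$
The left side is distributed as $\tau+\Psi$ and is independent of $B_{j-1}$. For $x\ge0$ we have $\sum_{j\ge1}\mathbb P(B_{j-1}<x)\le1+\lambda x/N$. So the expected number of unfinished released blocks is at most $1+\lambda\,\mathbb E[\tau+\Psi]/N$.

Including the block that is still filling, at most $2N+\lambda\,\mathbb E[\tau+\Psi]$ prompts are unfinished in expectation. Each has $l'+1\le C$. Equations (4) and (10) now give (7). ∎

## C Proof of Theorem 5.1

Constants now depend only on $\alpha$ and $\theta$, and $C$ is large. Again $q=C^{-\beta}$.

Condition on the arrival times and on the policy's randomness. All prompts have $l=1$, so we may assign i.i.d. peaks $S_1,S_2,\dots$ in order of first admission. The sequence of iterations is then a function of these peaks, and each decision depends only on earlier completions. If the policy runs only finitely many iterations, append empty ones.

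A prompt's **first attempt** lasts from its first admission until it finishes or is evicted. Define:

- $F_t$, the total size of the first attempts processed in iteration $t$, and $U_t=C-F_t$;
- $D_n$, equal to $nC$ minus the total work of the prompts completed in the first $n$ iterations;
- $\mathcal L_n=\sum_{t\le n}U_t+\sum z^2$, where the second sum runs over first attempts evicted before iteration $n$ begins, and $z$ is the size at eviction.

Note that $U_t$ is at least the total size of the paused prompts.

**Lemma C.1.** *If $\liminf_T\mathrm{Gap}(T)=0$, then $\liminf_n\mathbb ED_n/n\le C-M^*$.*

**Lemma C.2.** *For both distributions, $\mathbb E\mathcal L_n\lesssim\mathbb ED_n$.*

The proofs are in Appendices D.5 and D.6. For parts (a) and (b), it remains to bound $\liminf_n\mathbb E\mathcal L_n/n$ from below.

### C.1 Two-Point Outputs

Let $a_t,b_t,f_t$ count the first attempts processed in iteration $t$ at sizes $1,2,3$. Then
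$$a_t+2b_t+3f_t=C-U_t.$$
Given the history up to the choice of batch $t$, the number of the $b_t$ prompts that continue is $\mathrm{Binomial}(b_t,2/3)$. Write it as $2b_t/3+\xi_t$.

Let $e_t$ be the number of first attempts paused in iteration $t-1$, plus the number paused in iteration $t$, plus the number evicted between the two. Then
$$|b_t-a_{t-1}|\le e_t,\qquad |f_t-2b_{t-1}/3-\xi_{t-1}|\le e_t,\qquad \sum_{t=2}^ne_t\le2\mathcal L_n.$$
Put $\tilde a_t=a_t-C/5$ and $\tilde b_t=b_t-C/5$. Up to errors $O(U_t+e_t)$,
$$\tilde a_t=-2\tilde a_{t-1}-2\tilde b_{t-1}-3\xi_{t-1},\qquad \tilde b_t=\tilde a_{t-1}.$$
Let $\omega=-1+\mathrm i$ and $\psi_t=\tilde a_t-\bar\omega\,\tilde b_t$. Since $\omega+\bar\omega=-2$ and $\omega\bar\omega=2$,
$$\psi_t=\omega\psi_{t-1}-3\xi_{t-1}+O(U_t+e_t). \tag{11}$$
Also $|\tilde b_t|=|\mathrm{Im}\,\psi_t|\le|\psi_t|\le2C$.

The noise $\xi_{t-1}$ has conditional mean zero. By Jensen's inequality,
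$$\mathbb E|\psi_t|\ge\sqrt2\,\mathbb E|\psi_{t-1}|-O(\mathbb E[U_t+e_t]).$$
Summing over $2\le t\le n$ gives $\sum_{t\le n}\mathbb E|\psi_t|\lesssim C+\mathbb E\mathcal L_n$. Equation (11) then gives $\sum_{t<n}\mathbb E|\xi_t|\lesssim C+\mathbb E\mathcal L_n$.

On the other hand, the second and fourth moments of the binomial distribution give
$$\mathbb E|\xi_t|\gtrsim\mathbb E\sqrt{b_t}\ge\frac{\mathbb Eb_t}{\sqrt C}\ge\frac{C/5-\mathbb E|\psi_t|}{\sqrt C}.$$
Hence $(n-1)\sqrt C\lesssim C+\mathbb E\mathcal L_n$. Lemmas C.1 and C.2 prove (a).

### C.2 Truncated Pareto Outputs

Here $\mathbb P(S>z)=z^{-\alpha}$ for integers $1\le z<L$. Also $p:=\mathbb P(S=L)\asymp C^{-\alpha}$.

Since $(r+1)\theta>1$, we can fix $\delta>0$ with $(r+1)\delta\le1/8$ and $(r+1)(\theta-3\delta)>1$. Put $\Delta=\lfloor\delta C\rfloor$. For large $C$,
$$(r+1)(L-2\Delta)>C. \tag{12}$$
Call iteration $t$ **calm** if no first attempt that is resident at the end of iteration $t-1$ has size above $\delta_1C$. The small constant $\delta_1$ is chosen below. A **window** consists of $\Delta$ consecutive iterations. The first window starts at the first calm iteration. Each later window starts at the first calm iteration after the previous window ends.

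Fix a window starting at $t_0$, and condition on the history before $t_0$. Put $t_1=t_0+L-2$. Label the next $m=\lfloor\delta_2C^2\rfloor$ prompts to be admitted for the first time as $1,\dots,m$. Choose the constant $\delta_2>0$ so that $m\,\mathbb Ew\le\Delta C/32$.

Call prompt $i$ **disrupted** if it is admitted in the window and, by iteration $t_1$, its first attempt has been evicted or has been paused at least $\Delta$ times.

For a prompt admitted in the window, define a charge $\Lambda_i$ from the events of its first attempt up to iteration $t_1$. A pause at size $z$ is charged $z$, and an eviction at size $z$ is charged $z^2$. For other prompts set $\Lambda_i=0$.

**Step 1: Disruption is costly.** Fix all peaks except $S_i$, and consider the run with $S_i=L$. The run with any other value of $S_i$ agrees with it until prompt $i$ finishes. So a charge incurred at size $z$ in the run with $S_i=L$ is also incurred whenever $S_i>z$. This has probability $z^{-\alpha}$.

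Suppose $i$ is disrupted in the run with $S_i=L$. An eviction contributes $z^{2-\alpha}\ge q$ to the expected charge. Otherwise, $\Delta$ pauses contribute at least $\Delta C^{1-\alpha}\gtrsim q$. Now average over the other peaks and use $q/p\asymp C^2$. This gives
$$\mathbb E\Lambda_i\gtrsim C^2\,\mathbb P(S_i=L\text{ and }i\text{ is disrupted}). \tag{13}$$

**Step 2: A rare event.** Let $R$ be the total work of the first attempts resident at the end of iteration $t_0-1$. Their sizes $z$ are at most $\delta_1C$ and sum to at most $C$. Since $\mathbb E[S^2\mid S>z]\lesssim z^2$, we get $\mathbb ER\lesssim\delta_1C^2$. Fix $\delta_1$ so that $\mathbb ER\le\Delta C/16$.

Let $\mathcal E$ be the event that:

- $R\le\Delta C/4$;
- exactly $r+1$ of the $m$ prompts have peak $L$;
- the others among the $m$ have total work at most $\Delta C/8$.

The $m$ peaks are independent of $R$, and $mp\asymp q\to0$. Markov's inequality therefore gives
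$$\mathbb P(\mathcal E)\ge\frac34\binom m{r+1}p^{r+1}\cdot\frac12\gtrsim q^{r+1}.$$

**Step 3: The rare event forces a loss.** Assume $\mathcal E$ occurs.

Suppose first that all $m$ prompts are admitted in the window. A prompt of peak $L$ that is not disrupted is resident in iteration $t_1$, with size at least $L-2\Delta$. By (12), one of the $r+1$ such prompts must be disrupted.

Suppose instead that some of the $m$ prompts are not admitted in the window. Each prompt of peak $L$ among them contributes at most $\Delta^2$ to the window's batches. Summing over the window,
$$\sum_tF_t\le\Delta C/4+\Delta C/8+(r+1)\Delta^2\le\Delta C/2.$$
Thus $\sum_tU_t\ge\Delta C/2$.

Combining the two cases with (13) gives
$$\mathbb E\Big[\sum_{t\text{ in the window}}U_t+\sum_{i\le m}\Lambda_i\Big]\gtrsim C^2\,\mathbb P(\mathcal E)\gtrsim C^2q^{r+1}. \tag{14}$$

**Step 4: There are many windows.** If iteration $t$ is not calm, then in iteration $t-1$ a first attempt of size above $\delta_1C$ was paused or processed. In the paused case, $U_{t-1}>\delta_1C$. At most $nC$ prompts are admitted in $n$ iterations. So the expected number of iterations $t\le n$ that are not calm is at most
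$$\frac{\mathbb E\mathcal L_n}{\delta_1C}+nC\,\mathbb E[S;\,S>\delta_1C]=\frac{\mathbb E\mathcal L_n}{\delta_1C}+O(nq).$$
Either $\mathbb E\mathcal L_n\ge\delta_1nC/4$, or at least $n/2$ of these iterations are calm in expectation.

In the second case, at least $n/(2\Delta)$ windows start by iteration $n$ in expectation. The windows are disjoint, and each prompt is charged in at most one of them. The quantities inside the expectation in (14) therefore sum, over these windows, to at most $2\mathcal L_{n+C}$.

In both cases $\mathbb E\mathcal L_{n+C}\gtrsim nCq^{r+1}$. Lemmas C.1 and C.2 prove (b).

### C.3 Policies That Never Evict

We claim that, almost surely, in every iteration the residents other than a largest one have total size at most $C-L$.

Suppose this fails with positive probability. Conditionally on such a history, there is a positive probability that all these residents, including the largest, have peak $L$. None of them can then finish, because the first to reach size $L$ would cause an overflow. They hold more than $C-L$ units forever, so no later prompt of peak $L$ can finish either. By (4) and Fatou's lemma, $\liminf_T\mathrm{Gap}(T)>0$, a contradiction.

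Each batch thus has total size at most $C-L$ plus the size of its largest member. Separate the members larger than $\sqrt C$. The expected total size of the first $n$ batches is at most
$$n(C-L+\sqrt C)+nC\,\mathbb E[S^2;\,S>\sqrt C]=n\big(C-L+O(C^{1-\beta/2})\big).$$
Hence $\mathbb ED_n/n\ge\theta C-O(C^{2-\alpha/2})$, and Lemma C.1 proves (c). ∎

## D Proof of Lemmas

For a prompt, write $x(k)=(l+k)\mathbf 1\{0\le k\le l'\}$ for its size profile. Write $x_{s,i}$ for the profile of slot $(s,i)$.

### D.1 Proof of Lemma B.1

Let $t<n^*$, so that prompts remain to be admitted after iteration $t$. Admission stops for one of two reasons:

- Fewer than $\sigma$ units are free. Then $X_t>C-\sigma$.
- We have $a_t>A_t-1$. Then $X_t\ge H_t+a_t>C/\mu-1$.

For large $C$, either case gives $X_t\ge C/(2\mu)$. Each prompt is admitted once in the first pass, so $\sum_tX_t\le Q$. This proves the bound on $n^*$.

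On $\Omega^c$ we have $Q\le2(Q-N\mathbb Ew)^2/(N\mathbb Ew)$. Hence $\mathbb E[Q;\Omega^c]\le2\,\mathbb Ew^2/\mathbb Ew\le2C^2$. ∎

### D.2 Proof of Lemma B.2

Since $W\le2\sigma Q$, the event $\Omega^c$ contributes $O(C^2)$. On $\Omega$, only slots with $s\le n$ are used, and the pass ends by iteration $n+C$. We treat the two rules separately.

**Rule (G1).** Suppose the prompt in slot $(s,i)$ has peak $S$ and is evicted by (G1) in iteration $t$, at size $z$. Then $s<t\le s+S$ and $y_t<y_{\min}+z/\varepsilon$.

There are $r$ leaders, each of size between $z$ and $C/r$. Their total size is $C-y_t$. So each has size at least
$$\max\{z,\ C/r-y_{\min}-z/\varepsilon\}\ \ge\ \varepsilon C/(4r),$$
where we used $y_{\min}\le C/(4r)$.

A leader of size $z'$ and input length $l$ was admitted in iteration $t-z'+l$. All $r$ leaders were therefore admitted in the interval
$$[\,s-C/r,\ \ s-C/r+y_{\min}+S+S/\varepsilon+\sigma\,].$$
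Condition on the type of slot $(s,i)$. This interval contains $O(C(y_{\min}+S))$ usable slots. Each slot other than $(s,i)$ independently has peak at least $\varepsilon C/(4r)$ with probability $O(C^{-\alpha})$. The probability that $r$ of them do so is at most a constant times
$$\big(q\,(y_{\min}+S)/C\big)^r\lesssim q^r(y_{\min}+S)/C.$$
By (8), the slot's expected contribution to $W$ is at most a constant times
$$q^r\,\mathbb E[S^2(y_{\min}+S)]/C\lesssim q^{r+1}.$$
There are $nC\lesssim N$ slots, so (G1) contributes $O(Nq^{r+1})$.

**Rule (G2).** We first bound earlier admissions in terms of $y_t$. A leader at a stage below $\kappa$ has size at most $\sigma+\kappa$. Hence, for every iteration $s$,
$$\mu a_s\le C-H_s\le y_s+r(\sigma+\kappa).$$
Let $1\le k<t$. A leader of iteration $t$ either has size at most $\sigma+k$, or was already resident at the start of iteration $t-k$ with size smaller by $k$. Hence $y_{t-k}\le y_t+r(\sigma+k)$.

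If $y_t>y_{\min}$ and $k\le\varepsilon y_t$, then for large $C$ these bounds give
$$a_{t-k}\le(1+2r\varepsilon)\,y_t/\mu. \tag{15}$$

If $y_t\le y_{\min}$, rule (G1) removes all non-leaders, and (G2) does nothing. So suppose $y_t=y>y_{\min}$. The non-leaders that survive (G1) have size, and hence stage, at most $\varepsilon y$. By (15), their total size is at most
$$\Xi_{t,y}=\sum_{1\le k\le\varepsilon y}\ \ \sum_{i\le(1+2r\varepsilon)y/\mu}x_{t-k,i}(k)\,\mathbf 1\{x_{t-k,i}(k)\le\varepsilon y\}.$$
For fixed $t$ and $y$, this is a sum of independent variables in $[0,\varepsilon y]$.

We have $\sum_{k\ge1}\mathbb Ex(k)=\mathbb Ew-\mathbb El\le\mu-7/8$. Also $2r\varepsilon\le1/(4\bar w)$ by (5). Thus
$$\mathbb E\,\Xi_{t,y}\le(1+2r\varepsilon)\Big(1-\frac7{8\mu}\Big)y\le\Big(1-\frac1{2\bar w}\Big)y,$$
$$\mathrm{Var}\,\Xi_{t,y}\le2y\sum_{1\le k\le y}(\sigma+k)^2\,\mathbb P(l'\ge k)\lesssim y^{2-\beta}.$$
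Bennett's inequality implies the following. A sum of independent variables in $[0,b]$, with variance at most $v$, exceeds its mean by $u$ with probability at most $(ev/(bu))^{u/b}$. Take $b=\varepsilon y$ and $u=y/(2\bar w)$. Using $y>C^{1-\beta}$ and (5),
$$\mathbb P(\Xi_{t,y}>y)\lesssim y^{-\beta/(2\bar w\varepsilon)}\le C^{-(r+4)}.$$
Take a union bound over the integers $y\le C$. Rule (G2) then acts in iteration $t$ with probability $O(C^{-(r+3)})$.

When it acts, it evicts at most $C$ prompts and adds at most $C^3$ to $W$. Its expected contribution per iteration is therefore $O(C^{-r})$, which is $O(Cq^{r+1})$. Summing over $n+C\lesssim N/C$ iterations completes the proof. ∎

### D.3 Proof of Lemma B.3

Split the profile into an old part $h(k)=x(k)\mathbf 1\{k\ge\kappa\}$ and a young part $v(k)=x(k)\mathbf 1\{k<\kappa\}$. Denote their means by $\bar h$ and $\bar v$.

Set $a_t=A_t=H_t=0$ for $t\le0$. Write $*$ for convolution, $\nabla f_t=f_t-f_{t-1}$, and $\|f\|=\sum_{1\le t<n^*}|f_t|$.

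We have $\sum_k\bar v(k)=\mu$ and $\bar v(0)\ge1$. The choice of $\kappa$ gives
$$\sum_k\bar h(k)\le\frac18,\qquad \sum_k|\nabla\bar h(k)|\le2\,\mathbb E[S;\,l'\ge\kappa]\le\frac1{4\kappa}. \tag{16}$$

**Noise.** Let $I_{s,i}$ indicate that slot $(s,i)$ is used. Define
$$Z_t=\sum_{s,i}I_{s,i}\big(h_{s,i}(t-s)-\bar h(t-s)\big),$$
and define $Z'_t$ in the same way from $v$.

In lexicographic order, the summands of $\nabla Z_t$ and of $Z'_t$ are martingale differences. At most $C$ slots are used in each iteration. Hence
$$\mathbb E(\nabla Z_t)^2\le C\,\mathbb E\sum_k(\nabla h(k))^2\le4C\,\mathbb ES^2\lesssim C,\qquad \mathbb E(Z'_t)^2\le C\kappa(\sigma+\kappa)^2\lesssim C. \tag{17}$$

**Dynamics.** Let $\Gamma_t$ and $\Gamma'_t$ be the memory that the evicted prompts would have held in iteration $t$, at old and young stages respectively, had they been kept. Both are nonnegative, and $\|\Gamma\|+\|\Gamma'\|\le W$. We have
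$$H=\bar h*a+Z-\Gamma,\qquad X-H=\bar v*a+Z'-\Gamma'.$$
Put $u=A-a\ge0$ and $J=\bar v*A-\mu A$. Because $\bar v$ is supported on $\{0,\dots,\kappa-1\}$, we have $\|J\|\le\kappa\mu\|\nabla A\|$. For $t\ge1$, the identity $\mu A_t=C-H_t$ gives
$$X_t-C=J_t-(\bar v*u)_t+Z'_t-\Gamma'_t. \tag{18}$$

For $t<n^*$, either $u_t<1$ or $X_t>C-\sigma$. In the second case, (18) gives
$$u_t\le(\bar v*u)_t\le\sigma+|J_t|+|Z'_t|.$$
The outer inequality also holds in the first case. So
$$\|u\|\le\sigma n^*+\kappa\mu\|\nabla A\|+\|Z'\|. \tag{19}$$

**Contraction.** We have $\mu\|\nabla A\|\le C+\|\nabla H\|$ and
$$\nabla H=\bar h*\nabla A-(\nabla\bar h)*u+\nabla Z-\nabla\Gamma.$$
Using (16), then (19) and $\mu\ge1$,
$$\begin{aligned}\mu\|\nabla A\|&\le C+\tfrac18\|\nabla A\|+\tfrac1{4\kappa}\|u\|+\|\nabla Z\|+2W\\&\le C+\tfrac38\,\mu\|\nabla A\|+\sigma n^*+\|Z'\|+\|\nabla Z\|+2W.\end{aligned}$$
Move the second term to the left side. Substituting the resulting bound into (19) and (18) gives, on every sample path,
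$$\|C-X\|\lesssim C+n^*+\|Z'\|+\|\nabla Z\|+W.$$

On $\Omega$ we have $n^*\le n$. By (17),
$$\mathbb E[\|C-X\|;\Omega]\lesssim n\sqrt C+\mathbb EW\lesssim N/\sqrt C+\mathbb EW.$$
Finally, $(n^*-1)C=\|X\|+\|C-X\|\le Q+\|C-X\|$. Use this on $\Omega$. On $\Omega^c$, Lemma B.1 gives $C\,\mathbb E[n^*;\Omega^c]\lesssim C^2$. Adding the two bounds proves the lemma. ∎

### D.4 Proof of Lemma B.4

Let $N_j$ be the number of prompts in level $j$. Every prompt finishes by the first level with $b_j=\lfloor C/r\rfloor$, so $\sum_jb_j\le3C$ over the levels that are used.

A prompt takes part in level $j\ge1$ only if $S>2^{j-1}\sigma$. Summing a geometric series for each prompt gives $\sum_jN_jb_j^2\lesssim W$. This bounds the total size of the batches.

Level $j$ has at most $2N_jb_j/C+1$ groups, and each group takes at most $b_j$ iterations. The number of iterations is therefore $O(W/C+C)$. ∎

### D.5 Proof of Lemma C.1

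Let $T\to\infty$ along a sequence with $\mathrm{Gap}(T)\to0$. Let $V_T$ be the total work of the prompts completed by time $T$.

Since $w\le C(l'+1)$, equation (4) shows that the expected work of the unfinished prompts is $o(T)$. By the law of large numbers, $V_T/T\to\lambda\,\mathbb Ew$ in $L^1$.

If $n_T$ iterations have ended by time $T$, then $d_0n_T+d_1V_T\le T$. Fix $\nu>0$ and put $n=\lceil(1-\rho+\nu)T/d_0\rceil$. Then $n_T\le n$ with probability tending to one. So the first $n$ iterations complete expected work at least $(\lambda\,\mathbb Ew-o(1))T$. This gives
$$\frac{\mathbb ED_n}n\le C-\frac{d_0\lambda\,\mathbb Ew}{1-\rho+\nu}+o(1).$$
Letting $\nu\to0$ proves the lemma. ∎

### D.6 Proof of Lemma C.2

All sums below run over the evicted first attempts counted in $\mathcal L_n$.

A first attempt evicted at size $z$ has used $z(z+1)/2$ units of batch size, none of which counts as completed work. Hence $\sum z^2\le2D_n$.

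Every completed prompt either finished on its first attempt or is among these evicted prompts. Hence
$$\sum_{t\le n}U_t\le D_n+\sum w.$$
Given the history at its eviction, a prompt's peak is distributed as $S$ conditioned on $S>z$. For both distributions, $\mathbb E[w\mid S>z]\le\mathbb E[S^2\mid S>z]\lesssim z^2$. So $\mathbb E\sum w\lesssim\mathbb E\sum z^2\le2\,\mathbb ED_n$, and the lemma follows. ∎
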